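# A short proof of the sub-optimality bound for factorized tensor robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor robust principal component analysis (TRPCA) splits a tensor into a low-rank part and a sparse part. Wang, Jin and Yang (Int J Mach Learn Cybern 11:2771–2791, 2020) accelerated it with a non-convex algorithm, TriFac, and their main theorem bounds the gap between its output and the global optimum. We derive this bound from one quadratic identity, without estimating the augmented Lagrangian or using the subdifferential of the tubal nuclear norm. Our estimate holds at every iteration and bounds the objective itself. The published constant contains a duplicated factor. We prove the bound without that factor for all inputs, and the bound as printed whenever the data have spectral norm at least one. A counterexample shows that the printed form needs some restriction.

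## 1 Introduction

Multi-way data are often modelled as a low-rank tensor plus sparse outliers. To separate the two in an observation $\mathcal M\in\mathbb R^{d_1\times d_2\times d_3}$, TRPCA [7] solves

$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_\star+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad\mathcal L+\mathcal S=\mathcal M,\tag{1}$$

where $\|\cdot\|_\star$ is the tubal nuclear norm. TriFac [9] avoids large singular value decompositions by factorizing $\mathcal L$ through a small core. It is an augmented Lagrangian method with penalties $\mu_t=\rho^t/\|\mathcal M\|$.

Let $N=d_1d_2d_3$. Write $f_t$ for the objective value of the $t$-th iterate, $f_g$ for the global minimum of the factorized model, and $t^*$ for the stopping index at tolerance $\varepsilon$. The main result of [9], its Theorem 3, has the form

$$f_{t^*+1}-f_g\le(1+\lambda)c+N\varepsilon.\tag{2}$$

Two values of $c$ must be distinguished:

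$$c_{\rm pr}=N\lambda^2\|\mathcal M\|\Big(\frac{\rho(\rho+1)}{\mu_0(\rho-1)}+\frac1{2\rho^{t^*}}\Big)+\|\mathcal M\|_1,$$

$$c_{\rm cor}=N\lambda^2\|\mathcal M\|\Big(\frac{\rho(\rho+1)}{\rho-1}+\frac1{2\rho^{t^*}}\Big)+\|\mathcal M\|_1.$$

The printed constant is $c_{\rm pr}$. In its derivation, the factor $1/\mu_0=\|\mathcal M\|$ is taken out of the bracket and also left inside. Removing the duplicate gives $c_{\rm cor}$, which scales linearly with the data, as the objective does.

This paper contributes the following.

1. We prove a stronger form of (2) with $c=c_{\rm cor}$, for all data and all parameters (Theorem 2). The proof needs one short lemma.
2. We deduce (2) with $c=c_{\rm pr}$ when $\|\mathcal M\|\ge1$. For the standard choice of $\lambda$, the condition $\|\mathcal M\|\ge\lambda/(1+\lambda)$ suffices (Corollary 1).
3. We show that (2) with $c=c_{\rm pr}$ is false for unrestricted inputs (Proposition 1).
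4. We give a direct proof of the convergence theorem of [9] (Theorem 1).

Section 2 fixes notation and reviews earlier work, and Sect. 3 recalls the algorithm. The proofs are in Sect. 4. Section 5 contains the counterexample and a comparison with earlier proofs, and Sect. 6 concludes.

## 2 Tensor algebra and related works

### 2.1 Notations

The inner product and the norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise. For a real tensor $\mathcal T$, apply the discrete Fourier transform along the third mode, and let $\overline{\mathcal T}$ be the block-diagonal matrix of the resulting frontal slices. The t-product, transpose and identity tensor [4, 7] are determined by $\overline{\mathcal A*\mathcal B}=\overline{\mathcal A}\,\overline{\mathcal B}$, $\overline{\mathcal A^\top}=\overline{\mathcal A}^{\mathsf H}$ and $\overline{\mathcal I}=\mathbf I$. Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=\langle\overline{\mathcal A},\overline{\mathcal B}\rangle/d_3$. The spectral and tubal nuclear norms are $\|\mathcal T\|=\|\overline{\mathcal T}\|$ and $\|\mathcal T\|_\star=\|\overline{\mathcal T}\|_*/d_3$.

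Fix $1\le r\le\min\{d_1,d_2\}$. For $\mathcal C\in\mathbb R^{r\times r\times d_3}$ and $\mathcal T\in\mathbb R^{d_1\times d_2\times d_3}$,

$$\|\mathcal C\|_\star\le\sqrt r\,\|\mathcal C\|_{\rm F},\qquad\|\mathcal T\|_1\le\sqrt N\,\|\mathcal T\|_{\rm F},\qquad\|\mathcal T\|\le\frac Nr\|\mathcal T\|_\infty.\tag{3}$$

The first two are the Cauchy–Schwarz inequality. For the third, each Fourier slice has entries of modulus at most $d_3\|\mathcal T\|_\infty$, and $d_3\sqrt{d_1d_2}\le N/r$.

Call $\mathcal P$ *semi-orthogonal* if $\mathcal P^\top*\mathcal P=\mathcal I$. For semi-orthogonal $\mathcal P$ and $\mathcal Q$, the matrices $\overline{\mathcal P}$ and $\overline{\mathcal Q}$ have orthonormal columns. Hence $\mathcal C\mapsto\mathcal P*\mathcal C*\mathcal Q^\top$ preserves inner products, and its adjoint $\mathcal T\mapsto\mathcal P^\top*\mathcal T*\mathcal Q$ increases neither the Frobenius nor the spectral norm.

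The operator $\mathfrak T_\tau$ replaces each entry $x$ by $\operatorname{sign}(x)\max\{|x|-\tau,0\}$. The operator $\mathfrak S_\tau$ replaces each singular value $\sigma$ of each Fourier slice by $\max\{\sigma-\tau,0\}$.

### 2.2 Related works

TriFac descends from the active subspace method of Liu and Yan [6] for matrices. Shang et al. [8, Theorem 10] give a matrix bound closely related to (2), whose constant has the same bracket as $c_{\rm cor}$. Both [8] and [9] compare the final iterate with a global minimizer through an approximate subgradient inequality.

For convex robust PCA, Lin, Chen and Ma [5] use the quantity $\|S_t-S^*\|_{\rm F}^2+\mu_t^{-2}\|Y_t-Y^*\|_{\rm F}^2$, centred at a primal–dual solution. This is the classical Lyapunov function of the alternating direction method; see also [1, Appendix A]. We borrow this function and change its centre. Deducing convergence from bounded multipliers and $\sum_t\mu_t^{-1}<\infty$, as in Sect. 4.1, is also a known device [2, 6, 9].

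## 3 The TriFac method

### 3.1 Model formulation

The model of [9] is

$$\min\ \|\mathcal C\|_\star+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad\mathcal P*\mathcal C*\mathcal Q^\top+\mathcal S=\mathcal M,\tag{4}$$

where $\mathcal P\in\mathbb R^{d_1\times r\times d_3}$ and $\mathcal Q\in\mathbb R^{d_2\times r\times d_3}$ are semi-orthogonal. Its optimal value satisfies $0\le f_g\le\lambda\|\mathcal M\|_1$, because $\mathcal C=0$, $\mathcal S=\mathcal M$ is feasible. The parameter $\lambda>0$ is an input of the algorithm. The standard choice, adopted in [9], is $\lambda_0=(\max\{d_1,d_2\}d_3)^{-1/2}$.

### 3.2 Optimization algorithm

**Algorithm 1** ([9]). Let $\mathcal M\ne0$, $\rho>1$ and $\mu_t=\rho^t/\|\mathcal M\|$. Start with all variables zero. For $t=0,1,\dots$, put $\mathcal B_t=\mathcal M-\mathcal S_t-\mathcal Y_t/\mu_t$ and compute

$$\begin{aligned}
\mathcal P_{t+1}&\in\operatorname*{argmin}_{\mathcal P^\top*\mathcal P=\mathcal I}\|\mathcal P*\mathcal C_t*\mathcal Q_t^\top-\mathcal B_t\|_{\rm F},\\
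\mathcal Q_{t+1}&\in\operatorname*{argmin}_{\mathcal Q^\top*\mathcal Q=\mathcal I}\|\mathcal P_{t+1}*\mathcal C_t*\mathcal Q^\top-\mathcal B_t\|_{\rm F},\\
\mathcal C_{t+1}&=\mathfrak S_{1/\mu_t}(\mathcal P_{t+1}^\top*\mathcal B_t*\mathcal Q_{t+1}),\\
\mathcal L_{t+1}&=\mathcal P_{t+1}*\mathcal C_{t+1}*\mathcal Q_{t+1}^\top,\\
\mathcal S_{t+1}&=\mathfrak T_{\lambda/\mu_t}(\mathcal M-\mathcal L_{t+1}-\mathcal Y_t/\mu_t),\\
\mathcal Y_{t+1}&=\mathcal Y_t+\mu_t(\mathcal L_{t+1}+\mathcal S_{t+1}-\mathcal M).
\end{aligned}$$

The stopping index $t^*$ is the first $t$ at which $\mathcal L_{t+1}+\mathcal S_{t+1}-\mathcal M$, $\mathcal S_{t+1}-\mathcal S_t$ and $\mathcal P_{t+1}*(\mathcal C_{t+1}-\mathcal C_t)*\mathcal Q_{t+1}^\top$ all have $l_\infty$-norm at most $\varepsilon$.

In [9], $\rho=1.1$ and $\varepsilon\le10^{-7}$. The $\mathcal S$-update above is the minimizer that defines this step in [9, Eq. (19)], where the closed form has $\rho$ in place of $\mu_t$. We write $f_t=\|\mathcal C_t\|_\star+\lambda\|\mathcal S_t\|_1$.

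Three properties can be read off from the updates. First, $-\mathcal Y_{t+1}/\mu_t$ is what $\mathfrak T_{\lambda/\mu_t}$ removes from its argument, so

$$\|\mathcal Y_t\|_\infty\le\lambda,\qquad\langle\mathcal S_t,\mathcal Y_t\rangle=-\lambda\|\mathcal S_t\|_1.\tag{5}$$

Second, every singular value that survives $\mathfrak S_{1/\mu_t}$ is lowered by exactly $1/\mu_t$, so

$$\langle\mathcal L_{t+1},\mathcal B_t-\mathcal L_{t+1}\rangle=\langle\mathcal C_{t+1},\mathcal P_{t+1}^\top*\mathcal B_t*\mathcal Q_{t+1}-\mathcal C_{t+1}\rangle=\frac{\|\mathcal C_{t+1}\|_\star}{\mu_t}\ge0.\tag{6}$$

None survives if $\|\mathcal B_t\|\le1/\mu_t$. In particular, $\mathcal L_1=0$.

Third, for $t\ge1$ the multiplier update gives $\mu_t(\mathcal B_t-\mathcal L_t)=\rho\mathcal Y_{t-1}-(1+\rho)\mathcal Y_t$. Thus

$$\|\mathcal B_t-\mathcal L_t\|_\infty\le\gamma\lambda/\mu_t,\qquad\text{where }\gamma=1+2\rho.\tag{7}$$

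## 4 Theoretical analysis

We treat convergence first and sub-optimality second. The two subsections are independent.

### 4.1 Convergence of Algorithm 1

The following statement contains Theorem 1 of [9].

**Theorem 1** *The sequences $\mathcal C_t$, $\mathcal L_t$ and $\mathcal S_t$ converge, and $\|\mathcal L_{t+1}+\mathcal S_{t+1}-\mathcal M\|_\infty\le2\lambda/\mu_t$.*

*Proof* The residual equals $(\mathcal Y_{t+1}-\mathcal Y_t)/\mu_t$, so its bound follows from (5). Let $t\ge1$, $b=\gamma\lambda\sqrt N$ and $\mathcal H=\mathcal P_{t+1}*\mathcal C_t*\mathcal Q_{t+1}^\top$. The two factor updates and (7) give

$$\|\mathcal B_t-\mathcal H\|_{\rm F}\le\|\mathcal B_t-\mathcal L_t\|_{\rm F}\le b/\mu_t.$$

So $\mathcal P_{t+1}^\top*\mathcal B_t*\mathcal Q_{t+1}$ lies within Frobenius distance $b/\mu_t$ of $\mathcal C_t$. Thresholding moves it by at most $\sqrt r/\mu_t$. Hence

$$\|\mathcal L_{t+1}-\mathcal H\|_{\rm F}=\|\mathcal C_{t+1}-\mathcal C_t\|_{\rm F}\le\frac{b+\sqrt r}{\mu_t},\qquad\|\mathcal L_{t+1}-\mathcal L_t\|_{\rm F}\le\frac{3b+\sqrt r}{\mu_t}.$$

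These bounds are summable, so $\mathcal C_t$ and $\mathcal L_t$ converge. Since the residual tends to zero, $\mathcal S_t$ converges too. □

### 4.2 Sub-optimality of Algorithm 1

Put

$$h=\sum_{t\ge0}\frac1{\mu_t}=\frac{\rho\|\mathcal M\|}{\rho-1}.$$

**Theorem 2** (Sub-optimality) *For all $\mathcal M\ne0$, $\lambda>0$, $\rho>1$ and $t\ge1$,*

$$f_t\le(1+\lambda)\big(\|\mathcal M\|_1+(\rho+1)N\lambda^2h\big).\tag{8}$$

*In particular, (2) holds with $c=c_{\rm cor}$. If $\lambda\ge\lambda_0$, then also*

$$f_t\le(1+\lambda)\|\mathcal M\|_1+2N\lambda^3h.\tag{9}$$

The idea is to measure the iterates against the trivial decomposition $(\mathcal L,\mathcal S)=(0,\mathcal M)$. Each core update searches a subspace that changes with $t$ and may miss the global minimizer, but it always contains $0$. With this centre, the convex Lyapunov argument still applies.

**Lemma 1** *For every $t\ge1$, both $\|\mathcal L_t\|_{\rm F}^2$ and $\|\mathcal M-\mathcal S_t\|_{\rm F}^2$ are at most $2\lambda\|\mathcal M\|_1h$.*

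*Proof* Set

$$a=\lambda\|\mathcal M\|_1,\qquad\mathcal X_t=\mathcal M-\mathcal S_t,\qquad\mathcal U_t=\mathcal Y_t/\mu_t,\qquad V_t=\|\mathcal X_t\|_{\rm F}^2+\|\mathcal U_t\|_{\rm F}^2.$$

Then $\mathcal B_t=\mathcal X_t-\mathcal U_t$, and (5) gives $\langle\mathcal X_t,\mathcal Y_t\rangle\ge-a$. The multiplier update says that $\mathcal X_{t+1}+\rho\,\mathcal U_{t+1}=\mathcal L_{t+1}+\mathcal U_t$. Taking squared norms and regrouping the right side gives

$$\|\mathcal X_{t+1}+\rho\,\mathcal U_{t+1}\|_{\rm F}^2=V_t-\|\mathcal X_t-\mathcal L_{t+1}\|_{\rm F}^2-2\langle\mathcal L_{t+1},\mathcal X_t-\mathcal U_t-\mathcal L_{t+1}\rangle.\tag{10}$$

The left side is at least $V_{t+1}-2a/\mu_t$, and the inner product is non-negative by (6). Therefore

$$V_{t+1}\le V_t-\|\mathcal X_t-\mathcal L_{t+1}\|_{\rm F}^2+2a/\mu_t.$$

At $t=0$ the first two terms on the right cancel, since $\mathcal U_0=\mathcal L_1=0$. Summing, we get for $t\ge1$

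$$\|\mathcal X_t\|_{\rm F}^2\le V_t\le2a\sum_{s<t}\mu_s^{-1}\le2ah.$$

Finally, $\mathcal L_1=0$, and for $t\ge1$ inequality (6) and Cauchy–Schwarz give

$$\|\mathcal L_{t+1}\|_{\rm F}^2\le\|\mathcal X_t-\mathcal U_t\|_{\rm F}^2\le V_t+2a/\mu_t\le2ah.\qquad\square$$

*Proof of Theorem 2* Suppose that $\|\mathcal C_t\|_\star\le\beta\|\mathcal L_t\|_{\rm F}$. By (3), any $\beta\ge\sqrt r$ will do, and also $\|\mathcal S_t\|_1\le\|\mathcal M\|_1+\sqrt N\|\mathcal M-\mathcal S_t\|_{\rm F}$. Lemma 1 and $2\sqrt{xy}\le x+y$ then give

$$\begin{aligned}f_t&\le\lambda\|\mathcal M\|_1+(\beta+\lambda\sqrt N)\sqrt{2\lambda\|\mathcal M\|_1h}\\&\le(1+\lambda)\|\mathcal M\|_1+\tfrac12\lambda h(\beta+\lambda\sqrt N)^2.\end{aligned}\tag{11}$$

If $\lambda\ge\lambda_0$, then $\lambda^2N\ge\min\{d_1,d_2\}\ge r$. Taking $\beta=\lambda\sqrt N$ proves (9).

For arbitrary $\lambda$ we may take $\beta=\sqrt{\gamma\lambda N}$. This is clear if $\gamma\lambda N\ge r$. Otherwise all $\mathcal L_t$ and $\mathcal C_t$ vanish: $\mathcal L_1=0$, and if $\mathcal L_t=0$, then (3) and (7) give $\|\mathcal B_t\|\le\gamma\lambda N/(r\mu_t)<1/\mu_t$, so $\mathcal L_{t+1}=0$. By Cauchy–Schwarz,

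$$(\beta+\lambda\sqrt N)^2=\lambda N(\sqrt\gamma+\sqrt\lambda)^2\le\lambda N(\gamma+1)(1+\lambda).$$

Since $\gamma+1=2(\rho+1)$, inequality (11) yields (8). The right side of (8) is at most $(1+\lambda)c_{\rm cor}$ and $f_g\ge0$, so (2) follows. □

**Corollary 1** (The printed constant) *Inequality (2) holds with $c=c_{\rm pr}$ in each of the following cases:*

1. *$\|\mathcal M\|\ge1$;*
2. *$\lambda\ge\lambda_0$ and $\|\mathcal M\|\ge\lambda/(1+\lambda)$;*
3. *$\lambda\ge\lambda_0$, $\rho=1.1$ and $\varepsilon\ge5.5\lambda^4$.*

*Proof* We have $c_{\rm pr}\ge\|\mathcal M\|_1+(\rho+1)N\lambda^2h\|\mathcal M\|$. So case 1 follows from (8), and case 2 from (9). In case 3, $h=11\|\mathcal M\|$, and we combine (9) with $2\lambda^3h\le2\lambda^2h\|\mathcal M\|+5.5\lambda^4$, which is $5.5\lambda^2(2\|\mathcal M\|-\lambda)^2\ge0$. □

## 5 A counterexample and differences with prior works

### 5.1 The printed constant needs a restriction

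This subsection is not used in the proofs above. It shows why the constant has to be corrected.

**Proposition 1** *Let $\rho=1.1$, $\lambda=1$, $d_1=2$ and $d_2=r=1$. For every sufficiently large odd $d_3=n$, there are a tensor $\mathcal M$, a tolerance $\varepsilon\le10^{-7}$ and a run of Algorithm 1 that violate (2) with $c=c_{\rm pr}$.*

*Proof* **The data.** Choose $\Omega=-\Omega\subset\mathbb Z_n\setminus\{0\}$ with

$$0<|\Omega|\le2n^{3/4},\qquad\Big|\sum_{\omega\in\Omega}e^{2\pi ij\omega/n}\Big|\le\frac{|\Omega|}{20}\quad(j\ne0).$$

To see that such a set exists, include each pair $\pm\omega$ independently with probability $p=n^{-1/4}$. The sum has mean $p(n-1)$ for $j=0$ and mean $-p$ otherwise. By Hoeffding's inequality [3], a sum of $k$ independent real variables, each confined to an interval of length $2$, deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2k)}$. Take $x=n^{2/3}$ and a union bound over $j$.

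Identify a tensor whose second tube is zero with its first tube, a vector indexed by $\mathbb Z_n$. Let $\mathcal M$ be the unit vector at $0$. Then $\|\mathcal M\|=\|\mathcal M\|_1=1$, $\mu_t=\rho^t$ and $f_g\le1$. Let $\mathcal K$ have Fourier transform $\mathbf 1_\Omega$, and put $\mathcal A=\mathcal M-\mathcal K$ and $\delta=|\Omega|/n$. Then

$$\mathcal K(0)=\|\mathcal K\|_{\rm F}^2=\delta,\qquad|\mathcal K(j)|\le\delta/20\ \ (j\ne0),\qquad\langle\mathcal K,\mathcal A\rangle=0,\qquad\|\mathcal A\|_\infty\le1.$$

**The run.** Take $\mathcal Q_{t+1}=\mathcal I$ throughout. At frequencies in $\Omega$, take the slice of $\mathcal P_{t+1}$ to be $(0,1)^\top$. Elsewhere take it to be $(z,0)^\top$, where $z$ is the optimal phase, with $z=1$ in case of a tie. By induction, the second tubes of $\mathcal L_t,\mathcal S_t,\mathcal Y_t$ vanish and the core vanishes on $\Omega$. These choices are therefore minimizers.

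The Fourier coefficients of $\mathcal L_{t+1}$ vanish on $\Omega$. Off $\Omega$, a coefficient $l$ is obtained by soft thresholding the coefficient $b$ of $\mathcal B_t$. Thus $g=\mu_t(b-l)$ satisfies $|g|\le1$ and $\bar lg=|l|$, whence $\operatorname{Re}\,(\bar l-1)(g-1)\ge0$. Summing over frequencies gives

$$\langle\mathcal L_{t+1}-\mathcal A,\ \mathcal B_t-\mathcal L_{t+1}-\mathcal A/\mu_t\rangle\ge0.$$

**The Frobenius norm of $\mathcal S_t$ stays small.** The shifted variables $\mathcal X'_t=\mathcal K-\mathcal S_t$, $\mathcal U'_t=(\mathcal Y_t+\mathcal A)/\mu_t$ and $\mathcal L'_t=\mathcal L_t-\mathcal A$ satisfy $\mathcal X'_{t+1}+\rho\,\mathcal U'_{t+1}=\mathcal L'_{t+1}+\mathcal U'_t$. So they obey (10) with $V'_t=\|\mathcal X'_t\|_{\rm F}^2+\|\mathcal U'_t\|_{\rm F}^2$, and the inner product there is the one just shown to be non-negative. Moreover, $\langle\mathcal S_t,\mathcal U'_t\rangle\le0$ by (5). Hence

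$$V'_{t+1}-V'_t\le-2\rho\langle\mathcal K,\mathcal U'_{t+1}\rangle-(\rho^2-1)\|\mathcal U'_{t+1}\|_{\rm F}^2\le\delta\min\{6,\,2n\rho^{-t}\}.$$

The first bound in the minimum comes from completing the square, as $\rho^2/(\rho^2-1)<6$. The second comes from $|\langle\mathcal K,\mathcal Y_{t+1}\rangle|\le\|\mathcal K\|_1\le n\delta$.

Since $\mathcal S_1=0$ and $\mathcal Y_1=-\mathcal M$, we have $V'_1\le2\delta$. Therefore $\sup_{t\ge1}V'_t=O(\delta\log n)=o(1)$. For large $n$, it follows that $\|\mathcal S_t\|_{\rm F}\le1/2$ for all $t$.

**The objective is large.** If $\|\mathcal S\|_{\rm F}\le1/2$ and $\langle\mathcal K,\mathcal M-\mathcal S\rangle=0$, then

$$\delta=\langle\mathcal K,\mathcal S\rangle\le\frac\delta2+\frac\delta{20}\|\mathcal S\|_1,\qquad\text{so}\quad\|\mathcal S\|_1\ge10.\tag{12}$$

Since $\langle\mathcal K,\mathcal L_t\rangle=0$, Theorem 1 shows that this applies to $\lim_t\mathcal S_t$. Thus $\lim_tf_t\ge10$.

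The residual and $\mathcal S_{t+1}-\mathcal S_t$ never vanish together. If they did, (5) and (6) would give $f_{t+1}=-\langle\mathcal M,\mathcal Y_{t+1}\rangle\le1$, contradicting (12) for $\mathcal S_{t+1}$. So $t^*$, which is finite by Theorem 1, tends to infinity as $\varepsilon\to0$. Fix $\varepsilon\le10^{-7}$ such that $f_{t^*+1}\ge9$ and $N\rho^{-t^*}+N\varepsilon\le1$.

**Rescaling.** Replace $(\mathcal M,\varepsilon)$ by $(s\mathcal M,s\varepsilon)$ with $s=1/(10N)$. This multiplies $\mathcal C_t,\mathcal S_t,f_t,f_g$ by $s$ and leaves $\mathcal P_t,\mathcal Q_t,\mathcal Y_t,t^*$ unchanged. The gap is now at least $8s$, whereas the printed bound is at most $3s+46.2Ns^2<8s$. □

The example uses $\lambda=1$ and the freedom, left open in [9], to break ties in the factor updates. For $\lambda=\lambda_0$, we neither prove nor refute the misprinted form outside the cases of Corollary 1, that is, when both $\|\mathcal M\|<\lambda_0/(1+\lambda_0)$ and $\varepsilon<5.5\lambda_0^4$. The corrected form holds there by Theorem 2.

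### 5.2 Differences with prior works

Our proof differs from that of [9], and from the similar route in [8], in three ways.

1. **Ingredients.** The argument in [9] combines a telescoping estimate of the augmented Lagrangian, a description of the subdifferential of $\|\cdot\|_\star$, the transport of subgradients through the factors, and an approximate optimality inequality at termination. Identity (10) replaces all four.
2. **Subspaces.** The proof of [9, Proposition 1] identifies the range of $\mathcal P_{t^*+1}$ with the column space of $\mathcal B_{t^*}$. This requires $\mathcal B_{t^*}$ to have tubal rank at most $r$, which is not assumed. Theorem 2 uses nothing about the factors except semi-orthogonality, so it also covers inexact factor updates.
3. **Conclusion.** Bound (8) holds at every iteration and omits $f_g$, $N\varepsilon$ and the term in $\rho^{-t^*}$. It therefore also bounds the gap to the convex problem (1), with no rank assumption on its solution. For $\lambda=\lambda_0$, bound (9) further shrinks the term containing $N$ by a factor smaller than $\lambda_0$.

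## 6 Conclusion

The sub-optimality bound for TriFac follows from the classical Lyapunov function of the alternating direction method, centred at the trivial decomposition $(0,\mathcal M)$. The proof also shows what the bound measures. Its right side exceeds the objective value $\lambda\|\mathcal M\|_1$ of that decomposition, so it controls the size of the iterates and does not certify accurate recovery. A recovery guarantee would have to use how the factors are chosen.
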